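# Rate-Distortion Bounds and Near-Optimal Quantizers in Feature Space for All Isotropic Kernels in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel K-means is a vector quantizer whose reconstructions lie in a feature space that is usually infinite-dimensional. We study the rate-distortion function of such reconstructions for every continuous isotropic positive definite kernel on $\mathbb{R}^m$ with $m\ge2$, every source, and every positive distortion level. First, we determine this function to within $O(m)$ nats by a convex program that involves only the masses of balls in input space. Second, we prove that the best entropy-coded quantizer of block length one exceeds it by at most $\log m+22$ nats. Neither error depends on the kernel, the source, or the rate, and both can be expressed through the doubling dimension of the support instead of $m$. For every nonconstant isotropic kernel that is positive definite in all dimensions, including the Gaussian and Laplacian kernels, the term $\log m$ is attained up to a kernel-dependent constant. The excess entropy has no bound in terms of $m$ alone for reconstruction in input space, for general translation invariant kernels, or for $m=1$.

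**Keywords:** kernel methods; rate-distortion function; kernel K-means; entropy-constrained quantization; doubling dimension

## 1. Introduction

Kernel methods replace a data point $x\in\mathbb{R}^m$ by a vector $\phi(x)$ in a Hilbert space and then apply a linear algorithm [1]. Kernel K-means [2] is the vector quantizer obtained in this way. It represents each cell by a mean of feature vectors, which in general is not the image of any input. Watanabe [3] introduced the rate-distortion functions of reconstruction in input space and in feature space as benchmarks for such methods. That work bounded the former from both sides and the latter from above, compared the bounds numerically with kernel K-means at block length one, and posed the problem of bounding the latter from below. Two questions thus arise. How large is the feature space rate-distortion function? How closely can it be approached by encoding one data point at a time?

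For the first question, lower bounds based on the masses of balls are known for general alphabets [4,5]. They require control of balls around all possible reconstructions, which here range over the feature space. For the second, dithered quantization under squared error loses a constant number of bits per dimension [6,7], which says nothing in an infinite-dimensional space. For arbitrary distortion measures, Li and El Gamal [8] bounded the loss at rate $R$ by $\log(R+1)+O(1)$. A forerunner of their result is in [9], and the constant was improved in [10,11]. This bound diverges with the rate. Flamich et al. [12] recently characterized the optimal one-shot rate within a constant by a different quantity, the functional rate-distortion function. Its distance from Shannon's function depends on the source and the distortion measure.

In this paper, we answer both questions, up to additive terms that depend only on the input dimension, for all continuous isotropic positive definite kernels on $\mathbb{R}^m$ with $m\ge2$. The kernel need not be smooth or monotone, and the source is arbitrary. We derive a lower bound to the feature space rate-distortion function and show that it is always accurate to $O(m)$ nats (Section 4.2). We then prove that an entropy-coded quantizer of block length one comes within $\log m+22$ nats of the rate-distortion function (Section 4.3). For data of low intrinsic dimension, the doubling dimension of the support takes the place of $m$. Both results rest on an inequality between entropy and pairwise distances (Section 4.1).

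We also show that $\log m$ is the correct worst-case loss for each nonconstant isotropic kernel that is positive definite in all dimensions (Section 5.1). The uniform bound on the loss is specific to isotropy and to feature space reconstruction. It fails for a translation invariant kernel on the line, and it fails for input space reconstruction even with mixtures of Gaussian kernels (Section 5.2).

## 2. Rate-Distortion Function and Quantizer Entropy

Logarithms are natural, and $u_+=\max\{u,0\}$. For a source $X\sim P$ and a distortion measure $d$, the rate-distortion function and its Lagrangian are
$$R(D)=\inf_{E[d(X,Y)]\le D}I(X;Y),\qquad F(s)=\inf\{I(X;Y)+sE[d(X,Y)]\},$$
where the infima are over conditional distributions of the reconstruction $Y$. The function $R$ is convex and nonincreasing [13]. If it is finite on $(0,\infty)$, it is therefore continuous there, and
$$R(D)=\sup_{s\ge0}\{F(s)-sD\}.\tag{1}$$

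A quantizer is a measurable map $Q$ with finitely many values in the reconstruction space. The least entropy of a quantizer with distortion at most $D$ is
$$H(D)=\inf\{H(Q(X)):E[d(X,Q(X))]\le D\}.$$
This is the optimum of entropy-constrained vector quantization [14], and $H(D)\ge R(D)$. It is necessary to measure the rate by entropy rather than by the number of cells. For a source with finite entropy and infinitely many distinguishable values, $R(D)$ stays bounded as $D\to0$ while the required number of cells diverges.

We repeatedly use the following fact, obtained by integrating the tail. If $\Pr(W>\tau)\le ce^{-\tau}$ for all real $\tau$, then every event $A$ of positive probability satisfies
$$E[W\mid A]\le1+\log\frac{c}{\Pr(A)}.\tag{2}$$

## 3. Kernel-Based Distortion Measures

Let $K$ be a continuous translation invariant positive definite kernel on $\mathbb{R}^m$, with feature map $\phi$ into its reproducing kernel Hilbert space $\mathcal H$. The source $P$ is any Borel probability measure, and $\mathcal X$ is its support. We write $B(z,r)$ for the closed ball in input space.

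Throughout, $\delta\ge1$ is a number such that every subset of $\mathcal X$ of finite diameter $r$ can be covered by at most $2^\delta$ sets of diameter at most $r/2$. Thus $\delta$ bounds the doubling dimension of $\mathcal X$ [15]. A volume comparison shows that $\delta=m\log_29$ is always admissible.

### 3.1. Two Reconstruction Schemes

The distortion measures of the two schemes are
$$d(x,y)=\|\phi(x)-y\|^2\quad(y\in\mathcal H),\qquad d_{\rm inp}(x,y)=\|\phi(x)-\phi(y)\|^2\quad(y\in\mathbb{R}^m).$$
We write $R_{\rm fea},H_{\rm fea}$ for the functions of Section 2 under $d$, and $R_{\rm inp},H_{\rm inp}$ for those under $d_{\rm inp}$. Since $\phi$ is bounded and continuous, $R_{\rm fea}(D)$ is finite for $D>0$.

In [3], feature space reconstructions are confined to the span of a fixed sample of feature vectors. This restriction can only increase the rate, so our lower bounds hold for every such sample. Conversely, projecting onto the span increases the distortion by at most the mean squared distance from $\phi(X)$ to the span. This amount vanishes as the sample becomes dense in $\mathcal X$.

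For a probability measure $\mu$ on input space, let $V(\mu)$ be the variance of $\phi$ under $\mu$. If $X,X'$ are independent with law $\mu$, then
$$V(\mu)=\min_{y\in\mathcal H}E[d(X,y)]=\tfrac12E\|\phi(X)-\phi(X')\|^2.\tag{3}$$
Hence $H_{\rm fea}$ describes the global optimum of kernel K-means under an entropy constraint.

### 3.2. Isotropic Kernels

Suppose now that $K(x,x')=k(\|x-x'\|)$, and put
$$\rho(r)=k(0)-k(r),\qquad\rho_*(r)=\inf_{t\ge r}\rho(t).$$
Then $V(\mu)=E[\rho(\|X-X'\|)]$. If $k$ is nonincreasing, $\rho_*=\rho$. By Schoenberg's theorem [16], there is a finite measure $\Lambda$ on $[0,\infty)$ such that
$$\rho(r)=\int\{1-\Omega_m(\omega r)\}\Lambda(d\omega),\qquad\Omega_m(u)=E[\cos(u\theta_1)],$$
where $\theta$ is uniform on the unit sphere of $\mathbb{R}^m$.

The function $\rho$ may oscillate, so we compare it with a monotone function. With $U$ uniform on $(0,1)$, define
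$$G(r)=\int\min\Big\{1,\frac{\omega^2r^2}{m}\Big\}\Lambda(d\omega),\qquad g(r)=E\big[G(rU^4/4)\big].$$

**Lemma 1.** *Let $m\ge2$. If $\mu$ is concentrated on a set of diameter at most $r$, then $V(\mu)\le G(r)$. The function $g$ is nondecreasing and satisfies*
$$\frac{g(4r)-g(r)}{120}\le\rho(r)-g(r)\le64\{g(2r)-g(r)\}.\tag{4}$$
*In particular, $g\le\rho_*$.*

Appendix A contains the proof. This is the only step that requires $m\ge2$.

### 3.3. Optimal Reconstruction Distribution

Replacing $K$ by $sK$ multiplies $d$, $\rho$, $G$ and $g$ by $s$ and preserves isotropy. Statements about a slope $s>0$ therefore reduce to the case $s=1$. The next lemma gives the classical optimality conditions [13,17] in our setting and is proved in Appendix B.

**Lemma 2.** *There is a probability measure $q$ on a bounded subset of $\mathcal H$ such that $j(x)=-\log\int e^{-d(x,y)}q(dy)$ and $\nu(dx)=e^{j(x)}P(dx)$ satisfy $E[j(X)]=F(1)$ and*
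$$\int e^{-d(x,y)}\nu(dx)\le1\quad\text{for all }y\in\mathcal H.\tag{5}$$
*If $\mathcal X$ is finite, $q$ can be chosen with finite support, and equality holds in (5) on that support.*

Condition (5) limits the mass that $\nu$ can place on small sets. Let $A\subset\mathcal X$ be a Borel set with $\nu(A)>0$, and take $y$ to be the mean of $\phi$ under the normalized restriction of $\nu$ to $A$. Jensen's inequality and Lemma 1 give $\nu(A)\le e^{G(\operatorname{diam}A)}$.

For $0<\epsilon\le1$, the set $B(z,r)\cap\mathcal X$ is covered by at most $(4/\epsilon)^\delta$ closed sets of diameter at most $\epsilon r$. Hence
$$\log\nu(B(z,r))\le\delta\log(4/\epsilon)+G(\epsilon r).$$
We average over $\epsilon=U^4/4$. Since $E[\log(4/\epsilon)]=\log16+4<7$, we obtain
$$\nu(B(z,r))\le e^{7\delta+g(r)}\qquad(z\in\mathcal X,\ r\ge0).\tag{6}$$

## 4. Rate-Distortion Bounds

### 4.1. An Entropy Inequality

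The following lemma turns a bound on the masses of balls into a lower bound on pairwise distances. Its first inequality is a metric space analogue of the logarithmic Hardy–Littlewood–Sobolev inequality [18], with a non-sharp constant and an additional stability term $a/4$.

**Lemma 3.** *Let $\gamma\ge0$ be bounded and nondecreasing, and let $b\ge0$. Let $\nu$ be a measure on $\mathcal X$ with $\nu(B(z,r))\le e^{b+\gamma(r)}$ for all $z\in\mathcal X$ and $r\ge0$. Suppose that $\mu=e^{-f}\nu$ is a probability measure and that $f$ is $\mu$-integrable. For independent $X,X'\sim\mu$, put $\bar f=E[f(X)]$ and $a=E|f(X)-\bar f|$. Then*
$$E[\gamma(\|X-X'\|)]\ge\bar f+\frac a4-b-6,\tag{7}$$
$$E\big[(\bar f-\gamma(\|X-z\|))_+\big]\le\frac{9a}{8}+b+5\qquad(z\in\mathcal X).\tag{8}$$

**Proof.** Put $\xi(x,z)=f(x)-|f(x)-\bar f|/8-\gamma(\|x-z\|)$. For each integer $n$, let $A_n=\{x:n\le f(x)-\bar f<n+1\}$. If $x\in A_n$ and $\xi(x,z)>b+\lambda$, then
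$$\gamma(\|x-z\|)<\tau_n:=\bar f+n+\tfrac98-\tfrac{|n|}8-b-\lambda.$$
The set $\{x:\gamma(\|x-z\|)<\tau_n\}$ is empty or an increasing union of balls $B(z,r)$ with $\gamma(r)<\tau_n$. Its $\nu$-measure is thus at most $e^{b+\tau_n}$. On $A_n$ we have $\mu\le e^{-\bar f-n}\nu$. Summing over $n$ gives
$$\Pr(\xi(X,z)>b+\lambda)\le e^{9/8-\lambda}\sum_ne^{-|n|/8}\le50e^{-\lambda}.$$
By (2) and a union bound,
$$E[\xi(X,z)_+]\le b+5,\qquad E[\max\{\xi(X,X'),\xi(X',X)\}]\le b+6.$$
Inequality (8) follows from $\bar f-\gamma(\|x-z\|)\le\frac98|f(x)-\bar f|+\xi(x,z)$.

For (7), we apply the definition of $\xi$ to whichever of $X,X'$ has the larger value of $f$:
$$\gamma(\|X-X'\|)\ge\max\{f(X),f(X')\}-\frac{|f(X)-\bar f|+|f(X')-\bar f|}{8}-\max\{\xi(X,X'),\xi(X',X)\}.$$
The first term has mean $\bar f+\frac12E|f(X)-f(X')|\ge\bar f+a/2$. Taking expectations proves (7). □

### 4.2. Lower and Upper Bounds to $R_{\rm fea}(D)$

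For $s\ge0$, let $\mathcal M_s$ be the set of measures $\nu$ on $\mathcal X$ such that
$$\nu(B(z,r))\le e^{s\rho_*(r)}\qquad(z\in\mathcal X,\ r\ge0).$$
These measures are finite. With $\mathrm{KL}(P\|\nu)=E[\log(dP/d\nu)(X)]$, taken to be $+\infty$ unless $P\ll\nu$, define
$$\Psi(s)=\sup_{\nu\in\mathcal M_s}\{-\mathrm{KL}(P\|\nu)\},\qquad R_{\rm ball}(D)=\sup_{s\ge0}\{\Psi(s)-sD\}.$$
The feature space does not appear in this definition. For a source on $n$ points, $\Psi(s)$ is the maximum of a concave function of $n$ variables under at most $n^2$ linear constraints.

**Theorem 1.** *Let $K$ be a continuous isotropic positive definite kernel on $\mathbb{R}^m$, $m\ge2$. For every source and every $D>0$,*
$$R_{\rm ball}(D)-6\le R_{\rm fea}(D)\le R_{\rm ball}(D)+7\delta.$$

**Proof.** By (1), it suffices to prove $\Psi(s)-6\le F(s)\le\Psi(s)+7\delta$. Since $\Psi(0)=F(0)=0$, we may take $s=1$.

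The measure $\nu$ of Lemma 2 satisfies (6), and $g\le\rho_*$. Thus $e^{-7\delta}\nu\in\mathcal M_1$, which gives $\Psi(1)\ge E[j(X)]-7\delta=F(1)-7\delta$.

Conversely, take any $\nu\in\mathcal M_1$ with $\mathrm{KL}(P\|\nu)$ finite. After discarding its singular part, we can write $\nu=e^hP$ with $h$ integrable and $E[h(X)]=-\mathrm{KL}(P\|\nu)$. Let $Y$ be a reconstruction with $I(X;Y)<\infty$, and let $\mu_y$ be the law of $X$ given $Y=y$. Then $\mu_y=e^{-f_y}\nu$ with $f_y=h-\log(d\mu_y/dP)$. For almost every $y$, this function is $\mu_y$-integrable, and its mean satisfies
$$E[\bar f_Y]=E[h(X)]-I(X;Y).$$
Inequality (7) with $\gamma=\rho_*$ and $b=0$ gives $V(\mu_y)\ge\bar f_y-6$. Since $E[d(X,Y)]\ge E[V(\mu_Y)]$, we conclude that $I(X;Y)+E[d(X,Y)]\ge-\mathrm{KL}(P\|\nu)-6$. □

Every $\nu\in\mathcal M_s$ certifies a lower bound. For example, suppose that $\mathcal X$ has finite volume $|\mathcal X|$ and that $X$ has a density with finite differential entropy $h(X)$. Let $v_m$ be the volume of the unit ball. Taking a multiple of Lebesgue measure on $\mathcal X$ yields
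$$R_{\rm fea}(D)\ge h(X)+\sup_{s\ge0}\inf_{r>0}\big\{s(\rho_*(r)-D)-\log\min\{|\mathcal X|,v_mr^m\}\big\}-6.$$

### 4.3. Upper Bound to $H_{\rm fea}(D)$

The cost of replacing a test channel by a quantizer is governed by the fluctuation of the information density $j(X)-d(X,Y)$ given $Y$. The stability term in (7), together with (6), shows that $d(X,Y)$ fluctuates by $O(\delta)$ under an optimal channel. This holds however large the slope is.

The term $j(X)$ is harder to control, because one input may be reconstructed at many different scales. We compare the values of $j$ at two inputs that share a reconstruction $y$, using only those reconstructions whose conditional variance is at least that of $y$. These are nearly insensitive to the difference between the two inputs, and they typically carry a constant fraction of the conditional probability. Appendix C carries out this argument and proves the following theorem.

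**Theorem 2.** *Let $K$ be a continuous isotropic positive definite kernel on $\mathbb{R}^m$, $m\ge2$. For every source and every $D>0$,*
$$R_{\rm fea}(D)\le H_{\rm fea}(D)\le R_{\rm fea}(D)+\log\delta+20.$$
*In particular, $H_{\rm fea}(D)\le R_{\rm fea}(D)+\log m+22$.*

The quantizer is deterministic, and the distortion constraint is met without slack. Thus, for a memoryless source, coding long blocks saves at most $\log\delta+20$ nats per data point over optimal entropy-constrained kernel K-means. Theorems 1 and 2 also apply on the line whenever $k(\|x-x'\|)$ is positive definite in the plane, as it is for the Gaussian and Laplacian kernels.

## 5. Tightness and Counterexamples

### 5.1. Dependence on the Dimension

The term $\log m$ cannot be reduced for any of the usual isotropic kernels, whether smooth or rough.

**Theorem 3.** *Let $k$ be continuous and nonconstant, and suppose that $k(\|x-x'\|)$ is positive definite in every dimension. There is a constant $C_k$ such that, for every $m\ge2$, some finitely supported source on $\mathbb{R}^m$ and some $D>0$ satisfy*
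$$H_{\rm fea}(D)\ge R_{\rm fea}(D)+\log m-C_k.$$

For each such kernel, the supremum of $H_{\rm fea}-R_{\rm fea}$ over sources and distortion levels is therefore $\log m+O(1)$. The source, constructed in Appendix D, is a mixture of components that share a test channel but require different rates. The test channel does not reveal the component, whereas an efficient quantizer must reveal part of it.

### 5.2. Other Kernels and Reconstruction in Input Space

The next theorem, proved in Appendix E, shows that the main restrictions in Theorem 2 are needed.

**Theorem 4.** *(a) Let $\omega_1,\omega_2,\ldots$ be linearly independent over the rationals, and let $K(x,x')=\sum_{l\ge1}2^{-l}\cos(\omega_l(x-x'))$ on $\mathbb{R}$. The supremum of $H_{\rm fea}(D)-R_{\rm fea}(D)$ over finitely supported sources and $D>0$ is infinite.*

*(b) Let $L\ge e$, let $X$ be uniform on a segment of length $L$ in $\mathbb{R}^m$, and let*
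$$k(r)=\frac12\log\frac{L^2+r^2}{1+r^2}.$$
*This kernel is a mixture of Gaussian kernels, and some $D>0$ satisfies $R_{\rm inp}(D)\le\log L$ and*
$$H_{\rm inp}(D)\ge R_{\rm inp}(D)+\log\log L-3.$$

The kernel in (a) is isotropic on the line, so the condition $m\ge2$ cannot be dropped. Applied to the first coordinate of $\mathbb{R}^m$, it shows that isotropy cannot be weakened to translation invariance. In (b), the general bound $\log(R+1)+O(1)$ of [8] is attained up to a constant. For the same source and kernel we may take $\delta=1$, so the loss in feature space never exceeds 20 nats.

## 6. Conclusions

For continuous isotropic positive definite kernels in dimension at least two, we have determined the feature space rate-distortion function of an arbitrary source to within $7\delta+6$ nats. We have also shown that entropy-coded quantizers of block length one attain it to within $\log\delta+20$ nats. The dimension of the feature space plays no role in either bound.

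The numerical constants have not been optimized and are too large to be useful at small rates. Their significance is that they are independent of the kernel, the source, and the rate. Theorem 2 concerns the best quantizer and gives no guarantee for local search. Finding such a quantizer efficiently and extending the results to dot-product kernels on spheres remain open.

## Appendix A. Proof of Lemma 1

**Proof.** For independent $X,X'\sim\mu$,
$$E[\Omega_m(\omega\|X-X'\|)]=E_\theta\big|E[e^{i\omega\langle\theta,X\rangle}]\big|^2\ge0.$$
Also $1-\Omega_m(u)\le u^2/(2m)$, because $E[\theta_1^2]=1/m$. These two facts give $V(\mu)\le G(r)$.

We next show that
$$|\Omega_m(u)|\le(u/\sqrt m)^{-1/2}.\tag{A1}$$
For $m=2$, this follows from $\Omega_2=J_0$ and $|J_0(u)|\le\sqrt{2/(\pi u)}$ [19] (Theorem 7.31.2). For $m\ge3$, the density of $\theta_1$ is even and nonincreasing on $[0,\infty)$, with maximum
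$$\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}\le\sqrt{\frac m{2\pi}}.$$
Integration by parts gives $|\Omega_m(u)|\le\sqrt m/u$. Together with $|\Omega_m|\le1$, this proves (A1).

Put $u=\omega r$ and $w=u/(4\sqrt m)$. Then $g(r)=\int\eta(w)\Lambda(d\omega)$, where
$$\eta(w)=E[\min\{1,U^8w^2\}]=\begin{cases}w^2/9,&w\le1,\\1-\frac89w^{-1/4},&w\ge1.\end{cases}$$
Let $\zeta(w)=\min\{w^2,w^{-1/4}\}$. We have $w\eta'(w)=\frac29\zeta(w)$, and $\lambda^{-1/4}\zeta(w)\le\zeta(\lambda w)\le\lambda^2\zeta(w)$ for $\lambda\ge1$. Integration gives
$$\eta(4w)-\eta(w)\le\tfrac53\zeta(w),\qquad\eta(2w)-\eta(w)\ge\tfrac18\zeta(w).\tag{A2}$$

We claim that
$$\tfrac1{72}\zeta(w)\le1-\Omega_m(u)-\eta(w)\le8\zeta(w).\tag{A3}$$
For $w\ge1$, (A1) gives $|\Omega_m(u)|\le\frac12w^{-1/4}$, which implies (A3). For $0<w<1$, the upper bound follows from $1-\Omega_m(u)\le8w^2$. For the lower bound, take $n=\lceil1/w\rceil\le2/w$. Since $1-\cos nt\le n^2(1-\cos t)$,
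$$1-\Omega_m(u)\ge\frac{1-\Omega_m(nu)}{n^2}\ge\frac1{2n^2}\ge\frac{w^2}8.$$
Subtracting $\eta(w)=w^2/9$ completes the proof of (A3).

Integrating (A2) and (A3) against $\Lambda$ proves (4). In particular $g\le\rho$, and the monotonicity of $g$ gives $g\le\rho_*$. □

## Appendix B. Proof of Lemma 2

**Proof.** The closed convex hull $\mathcal C$ of $\phi(\mathcal X)$ is bounded in a separable Hilbert space, so it is compact and metrizable in the weak topology. For $x\in\mathcal X$, the function $e^{-d(x,\cdot)}$ is weakly upper semicontinuous on $\mathcal C$ and lies between positive constants independent of $x$. By Fatou's lemma, $q\mapsto E[j(X)]$ is lower semicontinuous on the compact set of probability measures on $\mathcal C$. Let $q$ be a minimizer.

Differentiating in the direction of a point mass at $y\in\mathcal C$ gives (5) for that $y$. Projection onto $\mathcal C$ does not increase the distance to any point of $\phi(\mathcal X)$, so (5) holds on all of $\mathcal H$.

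The channel $e^{j(x)-d(x,y)}q(dy)$ satisfies $I(X;Y)+E[d(X,Y)]\le E[j(X)]$. For every channel, (5) and the Donsker–Varadhan inequality give $E[j(X)-d(X,Y)]\le I(X;Y)$. Hence $E[j(X)]=F(1)$.

If $\mathcal X$ is finite, Carathéodory's theorem provides a finitely supported $q$ with the same $j$. The left side of (5) has $q$-average one, so it equals one on the support of $q$. □

## Appendix C. Proof of Theorem 2

**Proof.** In Steps 1–4, $\mathcal X$ is finite. In Steps 1–3, we take $s=1$, use $q,j,\nu$ from Lemma 2, and put $\iota(x,y)=j(x)-d(x,y)$.

Let $(X,Y)$ have law $P(x)q(y)e^{\iota(x,y)}$. Its marginals are $P$ and $q$, its information density is $\iota$, and $I(X;Y)+E[d(X,Y)]=F(1)$. The law of $X$ given $Y=y$ is $\mu_y=e^{-d(\cdot,y)}\nu$. Let $X'$ be a conditionally independent copy of $X$ given $Y$.

*Step 1: Concentration given $Y$.* Each $y$ in the support of $q$ maximizes the left side of (5). The gradient therefore vanishes at $y$, which means that $y$ is the mean of $\phi$ under $\mu_y$. Write $V_y=V(\mu_y)$, $T=\|X-X'\|$, and $E_y$ for expectation given $Y=y$. Then $V_y=E_y[d(X,y)]=E_y[\rho(T)]$.

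By (6), Lemma 3 applies with $\gamma=g$, $b=7\delta$ and $f=d(\cdot,y)$. Inequality (7) becomes
$$\tfrac14E_y|d(X,y)-V_y|+E_y[\rho(T)-g(T)]\le7\delta+6\le13\delta.$$
Both terms are nonnegative. Using (8) as well, we obtain
$$E_y|d(X,y)-V_y|\le52\delta,\qquad E_y\big[(V_y-g(\|X-z\|))_+\big]\le71\delta\quad(z\in\mathcal X).\tag{A4}$$
Since $E_y[g(T)]\le V_y$, the second bound also gives $E_y[(g(T)-V_y)_+]\le71\delta$. Define
$$\alpha_y(x,x')=\big(g(4\|x-x'\|)-V_y\big)_+.$$
The first inequality in (4) yields
$$E_y[\alpha_y(X,X')]\le120\cdot13\delta+71\delta=1631\delta.\tag{A5}$$

*Step 2: Fluctuation of the information density.* Take $x,x'\in\mathcal X$, and take $y,y'$ in the support of $q$ with $V_{y'}\ge V_y$. For $w\in\mathcal X$, put $t=\|x'-w\|$. Then $2t\le4\max\{\|x-x'\|,\|x-w\|\}$, so the second inequality in (4) gives
$$\begin{aligned}\rho(t)-V_{y'}&\le64(g(2t)-V_{y'})+63(V_{y'}-g(t))\\&\le64\alpha_y(x,x')+64\alpha_{y'}(x,w)+63(V_{y'}-g(t))_+.\end{aligned}$$
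Because $y'$ is the mean of $\phi$ under $\mu_{y'}$,
$$d(x',y')-V_{y'}=2\sum_w\mu_{y'}(w)\{\rho(\|x'-w\|)-V_{y'}\}.$$
Applying (A4) with $z=x'$, we find
$$d(x',y')-d(x,y')\le A_y(x,x')+B(x,y'),\tag{A6}$$
where
$$A_y(x,x')=128\alpha_y(x,x')+8946\delta,$$
$$B(x,y')=128\sum_w\mu_{y'}(w)\alpha_{y'}(x,w)+|d(x,y')-V_{y'}|.$$
Let $\bar B(x)=E[B(x,Y)\mid X=x]$. By (A4) and (A5), both $E[A_Y(X,X')]$ and $1+E[\bar B(X)]$ are at most $2.2\cdot10^5\delta$.

Put $\pi(x,y)=\Pr(V_Y\ge V_y\mid X=x)>0$. In the identity
$$e^{j(x)-j(x')}=\sum_{y'}\Pr(Y=y'\mid X=x)\,e^{d(x,y')-d(x',y')},$$
we keep only the terms with $V_{y'}\ge V_y$. Inequality (A6) and Jensen's inequality give
$$j(x')-j(x)\le A_y(x,x')+\log\frac1{\pi(x,y)}+\frac{\bar B(x)}{\pi(x,y)}\le A_y(x,x')+\frac{1+\bar B(x)}{\pi(x,y)}.$$
By its definition, $\pi$ satisfies $\Pr(\pi(X,Y)\le u\mid X)\le u$ for $0\le u\le1$. Hence $E[\pi(X,Y)^{-1/2}\mid X]\le2$, and
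$$E\big[(j(X')-j(X))_+^{1/2}\big]\le3\sqrt{2.2\cdot10^5\delta}.$$
The pair $(X,X')$ is exchangeable, and $E|d(X,Y)-d(X',Y)|\le104\delta$. It follows that $E[|\iota(X,Y)-\iota(X',Y)|^{1/2}]\le2850\sqrt\delta$. Choosing the best value of $X'$ for each $y$, we obtain a function $c(y)$ with
$$E\big[|\iota(X,Y)-c(Y)|^{1/2}\big]\le2850\sqrt\delta.\tag{A7}$$

*Step 3: Rounding the channel.* We use the exponential functional representation of [8]. Reducing its cost through the distribution of the information density is an idea that appears in [12,20]. We give the short argument needed here.

For $y$ in the support of $q$, let $T_y$ be independent exponential variables of rate $q(y)$, independent of the source. Put
$$Q(x)=\arg\min_yT_ye^{-\iota(x,y)}.$$
For fixed $x$, the minimizer has the law of $Y$ given $X=x$. The minimum $\mathcal E$ is a standard exponential variable independent of the minimizer, and $\log T_{Q(x)}=\iota(x,Q(x))+\log\mathcal E$.

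Let $L=2900^2\delta$, and consider the probability density $\vartheta(u)=(2L)^{-1}(1+|u|/L)^{-2}$. Assign to $y$ the weight
$$a_y=\vartheta(\log T_y-c(y))/T_y.$$
The density of $T_y$ is at most $q(y)$, so $E[a_y]\le q(y)$. For each realization of $(T_y)$, the entropy of $Q(X)$ is at most $E_X[-\log a_{Q(X)}]+\log\sum_ya_y$. By Jensen's inequality, its average over $(T_y)$ is at most
$$I(X;Y)+E[\log\mathcal E]+\log2L+2E\Big[\log\Big(1+\frac{|\iota(X,Y)+\log\mathcal E-c(Y)|}{L}\Big)\Big].$$
We have $E[\log\mathcal E]<-0.57$ and $E[|\log\mathcal E|^{1/2}]\le2$. By (A7) and $\log(1+u)\le2\log(1+\sqrt u)$, the last term is at most $4\log2$. The average entropy is thus at most $I(X;Y)+\log\delta+18.9$, while the average distortion is $E[d(X,Y)]$.

Write $H_Q$ and $D_Q$ for the entropy and distortion of $Q$. Rescaling the kernel, we have shown that
$$\min_Q\{H_Q+sD_Q\}\le F(s)+\log\delta+18.9\qquad(s\ge0).\tag{A8}$$
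The case $s=0$ is trivial. The minimum can be taken over the finitely many partitions of $\mathcal X$, with each cell represented by its mean.

*Step 4: Meeting the distortion constraint.* We have $F(s)\le R_{\rm fea}(D)+sD$. By (A8) and linear programming duality, there is a mixture of quantizers with average distortion at most $D$ and average entropy at most $R_{\rm fea}(D)+\log\delta+18.9$. A basic solution mixes at most two quantizers $Q_1,Q_2$.

Give $x$ the length $\ell_i(x)=-\log\Pr(Q_i(X)=Q_i(x))$ under $Q_i$. Now allow the mixing probability to depend on $x$, and minimize the mean length subject to the distortion constraint. The mean length does not increase, and a basic solution randomizes at no more than one point $x_0$. Reconstruct that point exactly and give it length zero.

The resulting quantizer is deterministic and has distortion at most $D$. Its lengths have Kraft sum at most three, so its entropy is at most
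$$R_{\rm fea}(D)+\log\delta+18.9+\log3\le R_{\rm fea}(D)+\log\delta+20.$$

*Step 5: General sources.* Given $0<\epsilon<\sqrt D/2$, choose a finite-valued measurable map $\psi$ into $\mathcal X$ with $E\|\phi(X)-\phi(\psi(X))\|^2\le\epsilon^2$. The same $\delta$ is admissible for $\psi(X)$.

By the triangle and data-processing inequalities, the rate-distortion function of $\psi(X)$ at $(\sqrt D-\epsilon)^2$ is at most $R_{\rm fea}((\sqrt D-2\epsilon)^2)$. Composing the quantizer of Step 4 with $\psi$ gives
$$H_{\rm fea}(D)\le R_{\rm fea}\big((\sqrt D-2\epsilon)^2\big)+\log\delta+20.$$
Let $\epsilon\to0$. Taking $\delta=m\log_29$ gives the last assertion. □

## Appendix D. Proof of Theorem 3

**Proof.** Positive constants $c,C$ depend only on $k$ and may change from line to line. It suffices to treat large $m$.

By Schoenberg's theorem [16], $k$ is a mixture of Gaussian kernels, possibly including a constant. Hence $\chi(t)=\rho(\sqrt t)$ is nonnegative, concave, and smooth on $(0,\infty)$, with $\chi'>0$. There is therefore $\kappa\ge1$ such that
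$$-\kappa(t-1)^2\le\frac{\chi(t)-\chi(1)}{\chi'(1)}-(t-1)\le0\qquad(t\ge0).\tag{A9}$$

*Step 1: Two scalar sources with a common test channel.* The function $e^{-(y-1)^2}+e^{-(y+1)^2}$ has exactly two global maxima $\pm b_0$, both nondegenerate, where $b_0=\tanh2b_0>0$. For $b>0$, the functions
$$1,\qquad x^2,\qquad x\tanh2bx,\qquad\log\cosh2bx\tag{A10}$$
are linearly independent on $(0,\infty)$, as their expansions at infinity show. Choose positive $a_1=1,a_2,a_3,a_4$ at which their evaluation matrix is invertible for $b=b_0$. Let $\mathcal A=\{\pm a_i\}$ and $a=\max_ia_i$.

Give weight one to $\pm1$ and a small positive weight to the other points of $\mathcal A$, and call this measure $\nu_0$. Then $\sum_x\nu_0(x)e^{-(x-y)^2}$ has exactly two global maxima $\pm b$, both nondegenerate. The number $b$ is close to $b_0$, so the evaluation matrix remains invertible. Normalize $\nu_0$ so that the maximum is one. Put
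$$j_0(x)=x^2+b^2-\log\cosh2bx,\qquad\iota_0(x,y)=j_0(x)-(x-y)^2.$$
Then $e^{\iota_0(x,\pm b)}=1\pm\tanh2bx$, and $P_0=e^{-j_0}\nu_0$ is a symmetric probability measure.

Let $P_1$ be a small symmetric perturbation of $P_0$ on $\mathcal A$ that preserves the means of the first three functions in (A10) and changes the mean of the fourth. For $i=0,1$, define
$$\Phi_i(y)=\sum_xP_i(x)e^{\iota_0(x,y)},\qquad P_{i,y}(x)=\frac{P_i(x)e^{\iota_0(x,y)}}{\Phi_i(y)}.$$
By symmetry, $\Phi_i(\pm b)=1$. The law $P_{i,\pm b}$ has mean $\pm b$ and a variance $v$ that does not depend on $i$. In particular $\Phi_i'(\pm b)=0$. For a small enough perturbation, it follows that
$$\log\Phi_i(y)\le-c_1(|y|-b)^2\qquad(|y|\le a)\tag{A11}$$
with $c_1>0$. The mean of $\iota_0(\cdot,\pm b)$ under $P_{i,\pm b}$ is $r_i=\sum_xP_i(x)j_0(x)-v$, and $r_0\ne r_1$. All these objects are independent of $k$.

*Step 2: The source and a test channel.* Let $M\ge36$ be an integer, to be chosen depending only on $\kappa$. Put $n=\lfloor m/(M+1)\rfloor\ge4$ and $\sigma=M^{-1/4}$.

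Let $N$ be uniform on $\{1,\ldots,n\}$. Given $N=\ell$, let $\Xi\in\mathcal A^n$ have independent coordinates, the first $\ell$ with law $P_1$ and the rest with law $P_0$. Let $U$ be independent of these and uniform on $\{\pm\sigma\}^{Mn}$. Put
$$Z=(\Xi,U),\qquad t_0=2n(v+\sqrt M),\qquad X=Z/\sqrt{t_0},$$
and append zero coordinates to reach dimension $m$.

Set $s=t_0/(2\chi'(1))$ and $c_0=s(\chi(1)-\chi'(1))$. For any law $\mu$ of $Z$, let $\operatorname{Var}(\mu)$ be its total Euclidean variance, and let $V(\mu)$ be the feature space variance of the corresponding $X$. With $T=\|Z-Z'\|^2$ for independent $Z,Z'\sim\mu$, (A9) gives
$$-\frac\kappa{2t_0}E[(T-t_0)^2]\le sV(\mu)-c_0-\operatorname{Var}(\mu)\le0.\tag{A12}$$

Given $Z$, draw $Y_l\in\{\pm b\}$ independently with probabilities $\frac12e^{\iota_0(\Xi_l,Y_l)}$. The reconstruction $E[\phi(X)\mid Y]$ has some distortion $D^*>0$. Put $J=\sum_lj_0(\Xi_l)$. Comparing the channel with the uniform law on $\{\pm b\}^n$ gives $I(X;Y)\le E[J]-E\|\Xi-Y\|^2$. The upper bound in (A12) then yields
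$$I(X;Y)+sD^*\le c_0+n\sqrt M+E[J].\tag{A13}$$

*Step 3: Reduction to a tail bound.* Let $A$ be a cell of positive probability, and let $\mu$ be the conditional law of $Z$ on $A$. Let $(y,\bar u)$ be its mean. For $z=(\xi,u)$ and $z'=(\xi',u')$, define
$$W(z)=\sum_l\iota_0(\xi_l,y_l)+2\langle\bar u,u\rangle-\|\bar u\|^2,$$
$$S(z,z')=\|\xi-y\|^2-nv-\langle\xi-y,\xi'-y\rangle-\langle u,u'\rangle.$$
Then $T-t_0=S(Z,Z')+S(Z',Z)$. With $\eta=2\kappa/t_0$, the lower bound in (A12) gives
$$sV(\mu)\ge c_0+n\sqrt M+E_\mu[J]-E_{\mu\times\mu}[W(Z)+\eta S(Z,Z')^2].\tag{A14}$$
We shall prove that, for each fixed $z'$ in the support and under the unconditional law of $Z$,
$$\Pr\big(W(Z)+\eta S(Z,z')^2\ge\tau\big)\le\frac Cne^{-\tau}\qquad(\tau\in\mathbb R).\tag{A15}$$

Assume this for the moment. Apply (2), average over $z'\sim\mu$, and substitute in (A14). Summing over the cells and using (A13), we find that every quantizer satisfies
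$$H_Q+sD_Q\ge I(X;Y)+sD^*+\log n-C.\tag{A16}$$
Taking $D_Q\le D^*$ proves the theorem, since $R_{\rm fea}(D^*)\le I(X;Y)$.

*Step 4: Proof of (A15).* Write $S=S(Z,z')$, $W_\theta=W(Z)+\theta S$, and $R_\ell=\ell r_1+(n-\ell)r_0$. For real $\theta$ and $|\beta|\le1/2$, we claim that
$$\log E[e^{(1+\beta)W_\theta}\mid N=\ell]\le\beta R_\ell+C_1n(\beta^2+\theta^2),\tag{A17}$$
where $C_1$ is independent of $M$ and $k$. The left side is a sum over coordinates.

Consider a coordinate of $\Xi$ with law $P_i$. Its contribution to $S$ is
$$S_l(x)=(x-y_l)^2-v-(x-y_l)(\xi'_l-y_l).$$
Under $P_{i,y_l}$, both $S_l$ and $\iota_0(\cdot,y_l)-r_i$ are uniformly bounded. Their means are Lipschitz in $y_l\in[-a,a]$ and vanish at $y_l=\pm b$. Put $\Delta=\big||y_l|-b\big|$. By (A11) and Hoeffding's lemma, this coordinate contributes at most
$$\beta r_i-c_1\Delta^2+O\big((|\beta|+|\theta|)\Delta+\beta^2+\theta^2\big)\le\beta r_i+O(\beta^2+\theta^2),$$
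with absolute implied constants. Since $\sigma^2\le1/6$, a coordinate of $U$ contributes at most
$$\tfrac12(1+\beta)^2\sigma^2(2\bar u_l-\theta u'_l)^2-(1+\beta)\bar u_l^2\le\tfrac94\sigma^4\theta^2.$$
As $M\sigma^4=1$, summation proves (A17).

We have $|S|\le O(n)+n\sqrt M$, so $|2\eta S|\le\theta_{\max}$ for a constant $\theta_{\max}$ depending only on $\kappa$. For $|\theta|\le\theta_{\max}$, we use the change of measure of Bahadur and Rao [21]. Tilt the law given $N=\ell$ by $e^{(1+\beta)W_\theta}$. The coordinates remain independent, and each coordinate of $\Xi$ gives probability at least $c$ to every point of $\mathcal A$.

The contribution of such a coordinate to $W_\theta$ is bounded and equals $-\log\cosh2bx$ plus a polynomial of degree at most two. By symmetry and the invertibility of the evaluation matrix, $\log\cosh2bx$ is not such a polynomial on $\mathcal A$. Each of these $n$ contributions therefore has variance at least $c$. By the Berry–Esseen theorem, their sum falls in any unit interval with tilted probability at most $C/\sqrt n$. Adding the independent contribution of $U$ preserves this bound.

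Take $\beta=\pm n^{-1/2}$ with the sign of $\tau-R_\ell$. Undoing the tilt on consecutive unit intervals and using (A17), we obtain
$$\Pr(W_\theta\ge\tau\mid N=\ell)\le\frac C{\sqrt n}\exp\Big(-\tau-\frac{|\tau-R_\ell|}{\sqrt n}+C_1n\theta^2\Big).$$
The numbers $R_\ell$ form an arithmetic progression with a fixed nonzero step. Averaging over $\ell$ therefore gives
$$\Pr(W_\theta\ge\tau)\le\frac Cne^{-\tau+C_1n\theta^2}.\tag{A18}$$

Finally, round $2\eta S$ toward zero to a number $\theta_h=h\sqrt\eta$ with $h$ an integer. Then $|\theta_h|\le\theta_{\max}$ and $\eta S^2\le\theta_hS-(h^2-1)/4$. Choose $M$ so large that $C_1n\eta\le C_1\kappa/\sqrt M\le1/8$. By (A18) and a union bound over $h$, the left side of (A15) is at most
$$\frac Cne^{-\tau}\sum_he^{-h^2/8}.$$
This proves (A15). □

## Appendix E. Proof of Theorem 4

**Proof.** (a) Take the finite source and test channel of Appendix D for a Gaussian kernel. Identify the feature vectors isometrically with points $\psi(x)\in\mathbb R^N$, and put $\psi_l(x)=0$ for $l>N$.

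Fix $\epsilon>0$. By Kronecker's theorem, we can choose real numbers $t_x$ for which any prescribed finite number of the phases $\omega_lt_x$ are arbitrarily close to $\epsilon2^{l/2}\psi_l(x)$ modulo $2\pi$. Under the kernel in (a), the squared feature distance between $t_x$ and $t_{x'}$ is
$$\sum_l2^{1-l}\{1-\cos(\omega_l(t_x-t_{x'}))\}.$$
Choosing $\epsilon$ small and then the approximation accurate, we can make this sum, divided by $\epsilon^2$, arbitrarily close to $\|\psi(x)-\psi(x')\|^2$ for all pairs.

By (3), the distortions of the test channel and of the finitely many partitions are linear in these squared distances. Thus (A16) holds for the source $t_X$ at slope $s/\epsilon^2$, with $C$ increased by one. Since $n$ is arbitrary, the loss is unbounded.

(b) The kernel equals $\frac12\int_1^{L^2}(a+r^2)^{-1}da$, and $(a+r^2)^{-1}=\int_0^\infty e^{-ta}e^{-tr^2}dt$. It is therefore a mixture of Gaussian kernels. At distance $r$, the distortion is
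$$d_{\rm inp}=\log\frac{1+r^2}{1+r^2/L^2},$$
which increases with $r$. Projection allows us to assume that all reconstructions lie on the segment. There,
$$(1+r^2)^{-1/2}\le e^{-d_{\rm inp}/2}\le\sqrt2/r.$$

Let $q$ be uniform on the segment. For every $x$ on it,
$$\int e^{-d_{\rm inp}(x,y)/2}q(dy)\ge\frac1L\int_0^{L/2}\frac{dr}{\sqrt{1+r^2}}\ge\frac{\log L}L.$$
The channel proportional to $e^{-d_{\rm inp}(x,y)/2}q(dy)$ therefore has a distortion $D>0$ with
$$R_{\rm inp}(D)+D/2\le\log L-\log\log L.$$

On the other hand, every $y$ on the segment satisfies $\Pr(-d_{\rm inp}(X,y)/2>\tau)\le2\sqrt2\,e^{-\tau}/L$. Applying (2) to each cell shows that every quantizer obeys
$$H_Q+D_Q/2\ge\log L-1-\log(2\sqrt2)\ge\log L-3.$$
Taking $D_Q\le D$ and comparing the last two displays completes the proof. □
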